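# Matrix-Free Jacobian Chaining by a Potential Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jacobian of a composite function can be accumulated from tangents and adjoints of its factors together with dense matrix products. Naumann showed that a cubic-time dynamic program finds a cheapest such accumulation. We give a short proof of this theorem. The entries of the dynamic programming table are read as prices, and no operation raises the total price of disjoint partial results by more than it costs. The same argument handles limited tape memory, where two conventions have to be distinguished. We also show that propagating single rows or columns instead of whole matrices does not lower the optimum.

## 1 Introduction

This paper gives a new proof of the main theorem of Naumann's *Matrix-Free Jacobian Chaining* [11, Theorem 3.1]. Optimal Jacobian accumulation is NP-complete in general [9], but the bracketing of a chain of given matrices can be optimized by dynamic programming [1, 2, 3]. Naumann's theorem extends this to factors that are accessible only through tangents and adjoints. It first appeared, with the same proof, in [10]. Märtens and Naumann [7] rely on that proof in their work on parallel schedules. We know of no other proof in the literature.

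The proof in [10, 11] is an induction on the length of the chain. It examines eight bracketings of length two and excludes three of them by separate estimates. It then establishes optimal substructure by contradiction for each of three kinds of split. The proof below replaces all of this by one inequality, read off from the recurrence, and one exchange. It does not use optimality for subchains, and it does not need to decompose a competing computation into independent subcomputations.

The underlying ideas are classical. Potentials are standard in amortized analysis [12]. The reading of a dynamic programming table as a system of dual prices, and the role of disjointness, go back at least to Martin, Rardin and Campbell [8]. Knuth [6] treats recurrences of this type in general. No result of these papers is used below.

Notation is fixed in the rest of this section, and Section 2 describes the operations and their costs. Section 3 contains the complete proof of the main theorem. Sections 4 and 5 are supplements on limited memory and on scalar operations. Section 6 concludes.

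Let $F=F_q\circ\dots\circ F_1$ with differentiable $F_i:\mathbb R^{n_i}\to\mathbb R^{m_i}$. Put $m_0=n_1$ and $n_{q+1}=m_q$, so that $n_i=m_{i-1}$ for all $i$. Fix an argument of $F$, and let $F'_i$ be the Jacobian of $F_i$ at the corresponding intermediate value. For $1\le i\le j\le q$ write

$$F'_{j,i}=F'_j\cdots F'_i\in\mathbb R^{m_j\times n_i},$$

and call $\{i,\dots,j\}$ the *interval* of $F'_{j,i}$. The empty product $F'_{i-1,i}$ is the identity $I_{n_i}$. The task is to compute $F'=F'_{q,1}$ with as few fused multiply-add (`fma`) operations as possible.

## 2 Matrix-Free Jacobian Chain Product

We use the cost model of [11]. The matrices $F'_i$ are not given. Algorithmic differentiation [4] provides a *tangent* $\dot F_i$ and an *adjoint* $\bar F_i$, which evaluate

$$\dot F_i\cdot X=F'_iX \qquad\text{and}\qquad Y\cdot\bar F_i=YF'_i .$$

Let $E_i$ be the edge set of the computational graph of $F_i$. The tangent costs $|E_i|$ per column of $X$, and the adjoint costs $|E_i|$ per row of $Y$. Evaluations of $F_i$ itself are not counted. We abbreviate

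$$e_{j,i}=\sum_{\nu=i}^{j}|E_\nu|,\qquad e_{i-1,i}=0 .$$

For $i\le j$ there are thus three kinds of *step* with *result* $F'_{j,i}$:

| Step | Evaluation | Cost |
|---|---|---|
| (T) tangent | $\dot F_j\cdot F'_{j-1,i}$ | $n_i\,\lvert E_j\rvert$ |
| (A) adjoint | $F'_{j,i+1}\cdot\bar F_i$ | $m_j\,\lvert E_i\rvert$ |
| (P) product, $i\le k<j$ | $F'_{j,k+1}\cdot F'_{k,i}$ | $m_j\,m_k\,n_i$ |

The Jacobians in the middle column are the *operands* of the step. For $j=i$, steps (T) and (A) preaccumulate $F'_i$ from an identity. A tangent or adjoint of a longer subchain, as used in [7, 11], is a succession of steps (T) or (A) with the same total cost.

## 3 Matrix-Free Dense Jacobian Chain Product Bracketing

An *accumulation* is a finite sequence of steps that produces $F'_{q,1}$ and in which each operand is an identity or the result of an earlier step. Its cost is the sum of the costs of its steps. Results may be reused, recomputed or left unused. As in [11], all Jacobians are treated as dense, and special values of their entries are not exploited. The problem named in the title of this section asks whether some accumulation costs at most a given integer $K$.

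**Example.** Let $q=2$. Each of $F'_1$ and $F'_2$ can be preaccumulated in two ways. Hence two bracketings end in (T), two end in (A), and four end in (P). These are the eight bracketings listed in [11].

Naumann's recurrence defines numbers $f_{j,i}$, written $\mathtt{fma}_{j,i}$ in [11], by

$$
f_{j,i}=\begin{cases}
\min\{\,n_j|E_j|,\ m_j|E_j|\,\} & j=i,\\[2mm]
\displaystyle\min_{i\le k<j}\ \min\left\{\begin{array}{l}
f_{j,k+1}+f_{k,i}+m_jm_kn_i,\\
f_{j,k+1}+m_j\,e_{k,i},\\
f_{k,i}+n_i\,e_{j,k+1}
\end{array}\right\} & j>i .
\end{cases}
\tag{3.1}
$$

**Theorem 3.1** (Naumann). *The minimum cost of an accumulation is $f_{q,1}$.*

*Proof.* Unrolling (3.1) along minimizing terms gives an accumulation of cost $f_{q,1}$. Indeed, apart from table entries, each term is the cost of one step (P), or of successive steps (A) or (T).

For the lower bound, give $F'_{j,i}$ the *price* $f_{j,i}$, and give identities the price $0$. Every step satisfies

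$$\text{price of result}\ \le\ \text{total price of operands}+\text{cost of step},\tag{3.2}$$

because the right-hand side is one of the terms minimized in (3.1). (For $j>i$, take $k=j-1$ for (T) and $k=i$ for (A).)

At any moment of an arbitrary accumulation, let $\Phi$ be the largest total price of a set of results obtained so far whose intervals are pairwise disjoint. Initially $\Phi=0$, and finally $\Phi\ge f_{q,1}$. It therefore suffices to show that a step raises $\Phi$ by at most its cost.

Take a set attaining $\Phi$ after the step. If it contains the result of the step, replace that result by its non-identity operands. These were obtained earlier and occupy disjoint parts of its interval. In either case we now have a set that was admissible before the step. By (3.2), its total price has dropped by at most the cost of the step. ∎

The table has $O(q^2)$ entries with $O(q)$ terms each, and the $e_{j,i}$ can be tabulated beforehand. So $O(q^3)$ arithmetic operations decide the problem and yield an optimal accumulation.

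**Example.** Take $(m_0,m_1,m_2,m_3)=(3,3,1,2)$ and $(|E_1|,|E_2|,|E_3|)=(29,14,7)$, as in [11, Section 5]. The prices are

$$f_{1,1}=87,\quad f_{2,2}=14,\quad f_{3,3}=7,\quad f_{2,1}=43,\quad f_{3,2}=27,\quad f_{3,1}=56 .$$

The table follows $\Phi$ through two accumulations. In the second, the right-hand factor is evaluated first.

| Accumulation | Costs of the steps | Increments of $\Phi$ |
|---|---|---|
| $((I_2\cdot\bar F_3)\cdot\bar F_2)\cdot\bar F_1$ | 14, 28, 58 | 7, 20, 29 |
| $(\dot F_3\cdot I_1)\cdot((I_1\cdot\bar F_2)\cdot\bar F_1)$ | 14, 29, 7, 6 | 14, 29, 7, 6 |

The second accumulation converts every `fma` into potential and attains the optimum $56$.

## 4 Limited-Memory Matrix-Free Dense Jacobian Chain Product Bracketing

An adjoint needs its computational graph to be stored on a *tape*. A *run* is a sequence of steps (A), each applied to the result of the preceding one. A run through $\bar F_k,\dots,\bar F_i$ has tape size $e_{k,i}$. In [11] the arguments of all $F_i$ are available as checkpoints, and the tape of an adjoint subchain is bounded by a given $\overline M\ge0$. This bound can be read in two ways.

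* *Separate tapes.* An accumulation is feasible if its steps (A) can be partitioned into runs of tape size at most $\overline M$. Each of these runs is recorded from its checkpoint and discarded after use.
* *Shared tape.* An accumulation is feasible if every run has tape size at most $\overline M$.

The limited-memory recurrence of [11] is (3.1) with two deletions. The term $m_j|E_j|$ is deleted if $|E_j|>\overline M$, and the term $f_{j,k+1}+m_je_{k,i}$ is deleted if $e_{k,i}>\overline M$. We call this the *restricted recurrence*. It permits one run to follow another directly, so it expresses the first convention.

**Theorem 4.1** ([11, Theorem 4.1]). *With separate tapes, the restricted recurrence gives the minimum cost of a feasible accumulation.*

*Proof.* Unrolling the restricted recurrence gives a feasible accumulation. Conversely, every step (A) of a feasible accumulation has $|E_i|\le\overline M$. Hence none of the terms needed for (3.2) has been deleted, and the proof of Theorem 3.1 applies unchanged. ∎

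A shared tape requires a different recurrence. Put $g_{i-1,i}=h_{i-1,i}=0$, and for $i\le j$ let

$$
\begin{aligned}
g_{j,i}&=\min\Big\{h_{j-1,i}+n_i|E_j|,\ \min_{i\le k<j}\big(h_{j,k+1}+h_{k,i}+m_jm_kn_i\big)\Big\},\\
h_{j,i}&=\min\big\{g_{j,k+1}+m_j\,e_{k,i}\ :\ i-1\le k\le j,\ \ e_{k,i}\le\overline M\big\}.
\end{aligned}
\tag{4.1}
$$

An empty minimum is $+\infty$. Both tables can be filled in order of increasing $j-i$ with $O(q^3)$ operations.

**Theorem 4.2.** *With a shared tape, the minimum cost of a feasible accumulation is $h_{q,1}$.*

*Proof.* When (4.1) is unrolled, every maximal run comes from a single term of the second line. This gives a feasible accumulation of cost $h_{q,1}$.

Conversely, consider a feasible accumulation, and regard results of different steps as different objects. Price a result $F'_{j,i}$ of (T) or (P) at $g_{j,i}$. Price a result of (A) at the price of its operand plus the cost of the step. By feasibility, the price of every result $F'_{j,i}$ is a term of the second line of (4.1), so it is at least $h_{j,i}$. Thus (3.2) holds for (T) and (P) by the first line, and for (A) by definition. The potential $\Phi$ now shows that the cost is at least the price of a result $F'_{q,1}$, hence at least $h_{q,1}$. ∎

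**Example.** The conventions differ on an instance from [11, Section 4], namely $(m_0,m_1,m_2,m_3)=(8,4,2,1)$, $(|E_1|,|E_2|,|E_3|)=(32,16,8)$ and $\overline M=55$. The restricted recurrence returns $8+48=56$, using consecutive runs of tape sizes $8$ and $48$. Equation (4.1) returns

$$h_{3,1}=\min\{g_{3,1},\ g_{3,2}+32,\ g_{3,3}+48\}=\min\{120,\,80,\,64\}=64,$$

attained by $((\dot F_3\cdot I_2)\cdot\bar F_2)\cdot\bar F_1$. So Theorem 4.1 would be false for a shared tape. The value $120$ tabulated in [11] for this instance is optimal under neither convention.

## 5 Scalar Matrix-Free Dense Jacobian Chain Product

We return to unlimited memory. A bracketing treats all columns of a matrix alike, and all rows alike. One could also allow different columns, rows or partial sums to take different routes. We show that this larger search space has the same optimum. The idea of following one monomial through a computation is taken from Jerrum and Snir [5], who obtained exact bounds for iterated matrix multiplication over semirings.

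Regard the entries of $F'_1,\dots,F'_q$ as independent indeterminates. A scalar has *type* $(j,i;r,s)$ if it is a linear combination of the monomials of the $(r,s)$ entry of $F'_{j,i}$. Zeros and the entries of the identities are given. Linear combinations of scalars of equal type, with constant coefficients, are free. The other operations are as follows.

* **(t)** For fixed $s$, apply $\dot F_j$ to a column whose $r$th entry has type $(j-1,i;r,s)$. The cost is $|E_j|$.
* **(a)** For fixed $r$, apply $\bar F_i$ to a row whose $s$th entry has type $(j,i+1;r,s)$. The cost is $|E_i|$.
* **(p)** For $i\le k<j$, multiply scalars of types $(j,k+1;r,u)$ and $(k,i;u,s)$. The cost is $1$.

**Theorem 5.1.** *The minimum cost of computing all entries of $F'$ by these operations is $f_{q,1}$.*

*Proof.* Every step of Section 2 splits into scalar operations of the same total cost. So $f_{q,1}$ is attained.

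Now fix any scalar computation of $F'$. Choose $p_\nu\in\{1,\dots,m_\nu\}$ independently and uniformly for $0\le\nu\le q$, and put

$$\mu_{j,i}=\prod_{\nu=i}^{j}(F'_\nu)_{p_\nu,\,p_{\nu-1}},\qquad \mu_{i-1,i}=1 .$$

Linear combinations create no new monomials. The output of one of the other operations can contain $\mu_{j,i}$ only under the following conditions:

* for (t), $s=p_{i-1}$ and the input contains $\mu_{j-1,i}$;
* for (a), $r=p_j$ and the input contains $\mu_{j,i+1}$;
* for (p), $(r,u,s)=(p_j,p_k,p_{i-1})$ and the inputs contain $\mu_{j,k+1}$ and $\mu_{k,i}$.

Replace each operation (t), (a) or (p) whose output contains its $\mu_{j,i}$ by the corresponding step (T), (A) or (P), and drop all other operations. By the conditions on the inputs, every operand is an identity or an earlier result. Since $\mu_{q,1}$ occurs in $F'$, we obtain an accumulation. By Theorem 3.1 it costs at least $f_{q,1}$.

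Replacement multiplies the cost of an operation by $n_i$, $m_j$ or $m_jm_kn_i$, respectively. By the conditions on the indices, it occurs with probability at most the reciprocal of that factor. Hence the expected cost of the accumulation is at most the cost of the scalar computation. ∎

## 6 Conclusion and Outlook

Naumann's recurrence certifies its own optimality. Its terms supply inequality (3.2), and the potential $\Phi$ turns that inequality into a lower bound for every accumulation.

**Redundant Terms.** For $j>i$, the lower bound uses the adjoint term of (3.1) only at $k=i$ and the tangent term only at $k=j-1$. All other tangent and adjoint terms can therefore be omitted without changing the table.

**Sparsity and Graph Structure.** The results concern dense factors whose tangents and adjoints are indivisible. Theorem 5.1 uses density to ensure that every $\mu_{q,1}$ occurs in $F'$. For sparse factors, scalar operations can beat every bracketing [11, Section 7]. Nothing is claimed here about that setting, about eliminations inside the graphs of the $F_i$, or about fast matrix multiplication.
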